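# Privacy Budgeting with Private Significance: Secret Assignment and a Square-Root Competitive Ratio

Claude

*Autonomous unpublished manuscript*

***Abstract*—A platform with a growing dataset must decide online which datablocks serve which queries, yet the value of a block to a query is itself private. We ask how much utility is attainable when the whole system, scheduler included, must be private. The value of a block may be any function of that block, with no bound on its sensitivity, provided that nonzero value-to-cost ratios lie in a known range $[L,U]$. We assume that blocks share one budget level, that each query is $\epsilon_j$-differentially private for whole blocks with $\epsilon_j\le1$, and that the assignment is kept secret. For every fixed truncated concentrated privacy guarantee, we prove that the best competitive ratio against the offline budget-constrained optimum is $\Theta(\sqrt{1+\log(U/L)})$, however many blocks and queries arrive. Under zero-concentrated privacy the same holds when each query reads boundedly many blocks, and $O(1+\log(U/L))$ holds in general. Under pure privacy we lose a further factor logarithmic in the number of blocks. Secrecy is necessary: publishing the assignment forces a ratio polynomial in the number of blocks.**

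***Index Terms*—Differential privacy, privacy budgeting, online algorithm, stable allocation**

## I. Introduction

Models trained on personal data can reveal that data, and differential privacy [1] limits the damage. A platform such as Sage [2] gives each incoming datablock a privacy budget and retires the block once the budget is gone. Budget spent on one training query is therefore unavailable to the next.

Li, Xiang, Zhou and Peng [3] asked how to spend it well. In their formulation, block $i$ has a *significance* $p_{ij}$ for query $j$, query $j$ may read at most $c_j$ blocks, and the platform maximizes total significance online. They observed that this is not an ordinary knapsack problem, because acting on a significance value leaks information about the block. They proposed a noisy threshold test, paid for out of the budget, and derived the ratio $1+\ln(U/L)$ that is optimal for online knapsack [4].

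Their central question remains open. The noise in their test is calibrated to sensitivity one, whereas a natural significance, such as the change in validation loss after training, has no useful sensitivity bound. Their competitive analysis also treats the tests as exact and the blocks as independent. Can a scheduler that sees arbitrary significance values be private from end to end and still compete with the offline optimum?

If the assignment is published, it cannot (Theorem 7). Hiding the assignment is not sufficient either. Suppose that query $j$ values blocks $j$ and $j+1$, reads one block, and exhausts it. A greedy scheduler gives block $j$ to query $j$. If block 1 is absent, every query receives a different block, so all the answers carry information about a block that was read once. The access limits create this domino effect.

We control the effect with a simple rule: a query draws on blocks in proportion to their remaining budgets. The removal of one block can still be felt for a long time. However, the *sum of squares* of the resulting changes is bounded by an absolute constant, and this sum is what concentrated privacy charges for. Secret sampling brings a second benefit. Using a block with probability $x$ earns an $x$ fraction of the value for roughly an $x^2$ fraction of the cost, which makes it cheaper to hedge against future queries.

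Our contributions are as follows. Let $K=1+\lfloor\log_2(U/L)\rfloor$. The upper bounds use block-level private queries and per-block significance values (Assumptions 1 and 2).

First, we give a 3-competitive rule for online fractional allocation whose squared response to the removal of a block is bounded independently of the instance (Lemma 3 and Theorem 1).

Second, we bound the best competitive ratio $CR^\star$ among schedulers that keep the assignment secret and satisfy $(B,\omega)$-truncated concentrated privacy (Theorems 2, 3 and 6):

$$\frac{\sqrt K}{4}\le CR^\star\le1536\sqrt{K\kappa},\qquad \kappa=\min\Big\{K,\ 1+\ln\big(1+\min\{\bar c,\sqrt{\omega^2+1/B}\}\big)\Big\}.\tag{1}$$

Here $\bar c\le\infty$ is a known bound on the access limits. Thus $CR^\star=\Theta(\sqrt K)$ for every fixed $B$ and finite $\omega$, with arbitrary access limits. For bounded access limits the same holds uniformly in $B$ and $\omega\le\infty$. The ratio is always $O(K)$, and queries need not be small relative to the budget.

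Third, we give two variants. One handles pure privacy, and the other competes with an offline solver that is also credited for sampling (Theorems 4 and 5).

We have not optimized constants, so the improvement over $1+\ln(U/L)$ is asymptotic.

## II. Related Work

### A. Budget Scheduling and Private Allocation

Privacy budget schedulers such as [5], [6] pursue fairness or efficiency when the demands and weights of tasks are known without examining the data. The problem with private significance is due to [3]. The $1+\ln(U/L)$ lower bound of [4] applies to algorithms that obey a linear budget constraint. We require the privacy guarantee which that constraint is meant to secure, and this is why a smaller ratio is possible.

Jointly private allocation [7]–[9] coordinates participants through noisy public prices or counters. It comes close to the nonprivate performance when supplies are large. The private matchings of [10] use capacities logarithmic in the size of the graph. In our problem the supply is the access limit $c_j$, which may equal one.

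### B. Data-Dependent Access Control

Individual privacy filters [11] let each record decide for itself when to participate. They do not coordinate records that compete for limited places. The closest treatment of such competition is Reorder-Slice-Compute [12]. It places each record in at most one slice, perturbs slice sizes by about $1/\epsilon$, and pays a factor $O(\log(1/\delta))$ in privacy. Aden-Ali et al. [13] stop a similar cascade in graphs with noisy degree cutoffs, using additive slack $\mathrm{polylog}(n/\delta)/\epsilon^2$. Neither result gives a competitive guarantee for private weighted values. Our scheduler never exceeds an access limit, and its $O(K)$ bound does not depend on the privacy parameters or the size of the instance.

Several of our ingredients have precedents. The nonincreasing gap in Theorem 1 is a fractional form of the alternating-path property of greedy matching [14]; see also [15] on the sensitivity of matchings. What we add is that the decrease of this gap pays for the squared changes. Our coin ledger follows individual charging and target charging [16]–[18]. Lemma 1 is the supermartingale argument behind Rényi filters [11], and Lemma 2 is a form of amplification by sampling [19]. Theorem 6 uses the increasing-value instance of [4].

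## III. Preliminaries

### A. Concentrated Privacy and Composition

A stream $D=(D_1,\dots,D_m)$ consists of blocks with public arrival times. A block may be empty. Two streams are *adjacent* if one is obtained from the other by emptying one block. For $\lambda>1$, write $\mathsf D_\lambda(P\|Q)=\frac1{\lambda-1}\ln\mathbb E_Q[(dP/dQ)^\lambda]$.

**Definition 1** (Concentrated Privacy [20], [21])**.** *Let $B>0$ and $\omega\in(1,\infty]$. A platform is $(B,\omega)$-tCDP if, for every analyst, the laws $P,Q$ of the analyst's view on any two adjacent streams satisfy $\mathsf D_\lambda(P\|Q)\le\lambda B$ for all $\lambda\in(1,\omega)$. The case $\omega=\infty$ is called $B$-zCDP.*

This implies $(B+2\sqrt{B\ln(1/\delta)},\delta)$-differential privacy when $\omega\ge1+\sqrt{\ln(1/\delta)/B}$ [21]. We use the following fact from [20]: if $e^{-\epsilon}\le dP/dQ\le e^\epsilon$, then $\mathsf D_\lambda(P\|Q)\le\lambda\epsilon^2/2$ for all $\lambda>1$.

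**Lemma 1** (Composition)**.** *Let $P,Q$ be laws of $(V_1,\dots,V_n)$, and let $P_j,Q_j$ be the conditional laws of $V_j$ given $V_{<j}$. Suppose that charges $e_j=e_j(V_{\le j})$ satisfy*

$$\mathbb E_Q\big[(dP_j/dQ_j)^\lambda e^{-e_j}\mid V_{<j}\big]\le1,\tag{2}$$

*and that $\sum_je_j\le\lambda(\lambda-1)B$ on every sequence. Then $\mathsf D_\lambda(P\|Q)\le\lambda B$.*

*Proof.* Iterating (2) gives $\mathbb E_Q[(dP/dQ)^\lambda e^{-\sum_je_j}]\le1$. Now apply the bound on $\sum_je_j$. □

### B. Online Algorithms

The analyst asks finitely many queries, each chosen in view of the earlier answers. An online scheduler assigns blocks to each query before it sees the next. Unless stated otherwise, it knows neither the number of blocks nor the number of queries.

**Definition 2** (Competitive Ratio)**.** *A scheduler has competitive ratio at most $CR$ if $\mathbb E[OPT]\le CR\cdot\mathbb E[ALG]$ for every stream and analyst. Here $ALG$ is its utility, and $OPT$ is the offline optimum for the queries actually asked.*

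## IV. Architecture and Formulation

### A. A Pipeline with Secret Assignment

Query $j$ specifies a mechanism $M_j$, an integer access limit $c_j\ge1$, and a rule for computing significance. The scheduler chooses a set $S_j$ of at most $c_j$ blocks. The platform releases $M_j(S_j)$ and keeps $S_j$ secret.

**Assumption 1.** *$M_j$ is $\epsilon_j$-differentially private under adding, removing or swapping one block of its input, where $0<\epsilon_j\le1$. Its cost $\rho_j=\epsilon_j^2/2$ is at most $B$.*

An example is a sum of clipped per-block model updates with Laplace noise. A block may also be a single record.

**Assumption 2.** *The significance $p_{ij}$ is determined by query $j$ and block $i$ alone. It is zero if the block is empty or has not arrived. Every nonzero value satisfies $L\le p_{ij}/\rho_j\le U$, where $0<L\le U$ are known.*

In particular, one record may move $p_{ij}$ across its entire range.

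Our scheduler computes a vector $x\in[0,1]^m$ and calls $\mathrm{Sample}(x,c)$. This procedure marks each block $i$ independently with probability $x_i$. It returns the first $c$ marked blocks in index order, or all of them if there are fewer.

**Lemma 2** (Secret Sampling)**.**

*(a) If $\|x\|_1\le c/2$, block $i$ is returned with probability at least $x_i/2$.*

*(b) On a fixed stream, let $P_x$ be the law of $M_j(\mathrm{Sample}(x,c_j))$, and let $\Delta=\|x-x'\|_1$. Then*

$$\Big|\ln\frac{dP_x}{dP_{x'}}\Big|\le2\epsilon_j\Delta,\qquad\mathsf D_\lambda(P_x\|P_{x'})\le4\lambda\rho_j\Delta^2.$$

*Proof.* (a) By Markov's inequality, at least $c$ other blocks are marked with probability at most $1/2$. This event is independent of the mark of $i$.

(b) Fix an event and let $g(x)$ be its probability under $P_x$. Then $g=(1-x_i)g_0+x_ig_1$, where $g_0,g_1$ are the probabilities conditional on the mark of $i$. Changing that mark adds, removes or swaps at most one returned block. Hence

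$$|\partial_ig|=|g_1-g_0|\le(e^{\epsilon_j}-1)\min\{g_0,g_1\}\le2\epsilon_jg.$$

Integrating along the segment from $x'$ to $x$ gives the first bound. The second follows from the fact quoted in Section III-A. □

### B. Problem Formulation

Put $h_j=\rho_j/B\in(0,1]$. The utility of a scheduler is $ALG=\sum_j\sum_{i\in S_j}p_{ij}$. Our benchmark is the fractional relaxation of the program in [3], with concentrated privacy costs:

$$OPT=\max_{0\le z_{ij}\le1}\ \sum_{i,j}p_{ij}z_{ij}\quad\text{s.t.}\quad\sum_jh_jz_{ij}\le1\ \ \forall i,\qquad\sum_iz_{ij}\le c_j\ \ \forall j.\tag{3}$$

The offline solver knows all significance values and pays nothing for that knowledge. The scheduler must obey every access limit and make the platform $(B,\omega)$-tCDP. This privacy requirement takes the place of the first constraint in (3).

## V. Privacy Budgeting: A Single Level

We begin with the case where all nonzero value-to-cost ratios are equal. A *ledger* receives requests $(N_t,h_t,b_t)$, consisting of a set of eligible blocks, a cost $h_t\in(0,1]$ and a capacity $b_t\ge1$. It answers each request with a vector $u_t$, called the *offer*.

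**Algorithm 1: Proportional Ledger**

State: a remaining budget $w_i$ for each block, initially 1. On request $(N,h,b)$:

1. Set $W=\sum_{i\in N}w_i$ and $\alpha=b/(b+W)$.
2. Offer $u_i=\alpha w_i$ for $i\in N$, and $u_i=0$ otherwise.
3. Update $w_i\leftarrow w_i-hu_i$.

The total offer is $f(W)=W\alpha(W)\le b$, and $f'(W)=\alpha(W)^2$. The next two proofs rest on the following properties:

$$\alpha\in(0,1]\text{ is nonincreasing},\qquad f\text{ is concave and nondecreasing},\qquad f\ge b(1-\alpha).\tag{4}$$

Call $(z_{it})$ *feasible* if $z_{it}\in[0,1]$, $z_{it}=0$ for $i\notin N_t$, $\sum_iz_{it}\le b_t$, and $\sum_th_tz_{it}\le1$.

**Lemma 3.** *For Alg. 1, every feasible $z$ satisfies $\sum_{i,t}h_tz_{it}\le3\sum_th_t\|u_t\|_1$.*

*Proof.* Write $z_{it}=(1-\alpha_t)z_{it}+\alpha_tz_{it}$. Since $b_t(1-\alpha_t)\le\|u_t\|_1$,

$$\sum_{i,t}h_tz_{it}\le\sum_th_t\|u_t\|_1+\sum_i\sum_th_t\alpha_tz_{it}.\tag{5}$$

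Let $s_i=\sum_{t:i\in N_t}h_t\alpha_t$. The inner sum for block $i$ is at most $\min\{1,s_i\}\le2(1-e^{-s_i})$. The final value of $w_i$ is at most $e^{-s_i}$, and it equals $1-\sum_th_tu_{it}$. So the inner sum is at most $2\sum_th_tu_{it}$. □

**Theorem 1** (Stability)**.** *Run Alg. 1 on any request sequence, and run it again with one block $i^\ast$ deleted from every $N_t$. Mark the second run by primes, and let $d_t=W_t-W_t'$. Then*

$$0\le d_t\le\min\{1,W_t\},\qquad\|u_t-u_t'\|_1\le2\alpha_td_t,\qquad\sum_th_t\alpha_t^2d_t\le1.\tag{6}$$

*In particular, $\sum_th_t\|u_t-u_t'\|_1^2\le4$.*

*Proof.* The second run is equivalent to a run on the original requests that starts with $w'_{i^\ast}=0$.

We claim that $w\ge w'$ coordinatewise at all times. If this holds before a request, then $W\ge W'$ and $\alpha\le\alpha'$. Therefore $w_i(1-h\alpha)\ge w_i'(1-h\alpha')$ for $i\in N$, and it holds afterwards.

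The gap $\sum_i(w_i-w_i')$ starts at 1 and stays nonnegative. Let $f_t$ be the function $f$ for capacity $b_t$. By concavity, request $t$ reduces the gap by

$$h_t\big(f_t(W_t)-f_t(W_t')\big)\ge h_tf_t'(W_t)\,d_t\ge0.$$

Thus the gap never exceeds 1, so $d_t\le1$. Summing the reductions gives

$$\sum_th_tf_t'(W_t)\,d_t\le1,\tag{7}$$

which is the third claim.

For the second claim, $\|u-u'\|_1\le\alpha d+(\alpha'-\alpha)W'$, and

$$(\alpha'-\alpha)W'=f(W')-f(W)+\alpha d\le\alpha d.$$

The last statement follows from (6) and $d_t^2\le d_t$. □

## VI. Privacy Budgeting for Growing Databases

Say that block $i$ has *level* $k\in\{0,\dots,K-1\}$ for query $j$ if $2^kL\le p_{ij}/\rho_j<2^{k+1}L$. Let $N_{jk}$ be the set of these blocks. We keep separate ledgers for the levels and scale their offers by about $1/\sqrt K$.

One difficulty remains. A single block can disturb all $K$ ledgers, and a later query can encounter all the disturbances at once. Simply adding the offers would give a bound of order $K^2$ on the squared changes, where we need order $K$. We handle small access limits by merging the offers carefully. For large limits we use a ledger whose updates can be revealed.

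### A. An Online Budgeting Algorithm

**Merging.** Let $\mathbf u=(u^0,\dots,u^{K-1})$ be nonnegative vectors with disjoint supports, let $F_k=\|u^k\|_1$, and let $q\ge1$. Define

$$G_K=1,\qquad G_k^q=G_{k+1}^q+(1+F_k)^q-1,\qquad\beta_k=\frac{G_k-G_{k+1}}{F_k},\qquad\Phi_q(\mathbf u)=\sum_k\beta_ku^k,$$

with $\beta_k=0$ when $F_k=0$. The merge $\Phi_q$ suppresses a level if the higher levels already offer much more.

**Parameters.** With $\kappa$ as in (1), set

$$c_0=\sqrt{\omega^2+1/B},\qquad R=\lceil\omega^2B\rceil,\qquad\gamma=\frac1{64\sqrt{K\kappa}}.$$

Call query $j$ *narrow* if $c_j\le c_0$, and *wide* otherwise. When $\omega=\infty$, all queries are narrow and $R$ is not used.

**Algorithm 2: Coin Ledger**

State: a counter for each block, initially 0. A block is *active* while its counter is below $R$. On request $(N,h,b)$:

1. Let $A$ be the set of active blocks in $N$, and set $\alpha=b/(b+|A|)$.
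2. Offer $u_i=\alpha$ for $i\in A$, and $u_i=0$ otherwise.
3. Toss $R$ independent coins, each with heads probability $h\alpha/2$. Add the number of heads to the counter of every block in $A$.

**Algorithm 3: Online Budgeting with Secret Assignment**

Keep one proportional ledger and one coin ledger for each level. On query $j$:

1. Compute the significance values and the sets $N_{jk}$.
2. If $j$ is narrow, send $(N_{jk},h_j,c_j)$ to the proportional ledger of each level $k$, and set $q=3$.
3. If $j$ is wide, send $(N_{jk},h_j,8\sqrt K\,c_j)$ to the coin ledger of each level $k$, and set $q=K$.
4. Let $\mathbf u_j$ be the offers, and set $x_j=\gamma\,\Phi_q(\mathbf u_j)$.
5. Draw $S_j=\mathrm{Sample}(x_j,c_j)$ and release $M_j(S_j)$.

The ledger updates do not use the sampled set $S_j$. This lets us apply Lemma 2 afresh at every query.

### B. Proofs

**Lemma 4** (Merging)**.** *Let $r_k=(1+F_k)/G_k$.*

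*(a) We have $r_k\le1$, $0\le\beta_k\le r_k^{q-1}$, and $\|\Phi_q(\mathbf u)\|_1\le K^{1/q}(1+\max_kF_k)$.*

*(b) $\sum_k2^k\beta_kF_k\ge\frac12\sum_k2^kF_k$.*

*(c) Let $r_k(\tau)$ be the value of $r_k$ at $(1-\tau)\mathbf u'+\tau\mathbf u$. Then*

$$\|\Phi_q(\mathbf u)-\Phi_q(\mathbf u')\|_1\le2\int_0^1\sum_kr_k(\tau)^{q-1}\|u^k-u'^k\|_1\,d\tau\le2\sum_k\|u^k-u'^k\|_1.$$

*(d) If $q=3$ and every $F_k\le c$, then $\sum_kr_k^4\min\{1,F_k\}\le\frac{24}7(1+\ln(1+c))$.*

*Proof.* (a) Since $G_{k+1}\ge1$, we have $G_k\ge1+F_k$. As a function of $F_k$, the quantity $G_k$ is the $\ell_q$ norm of an affine vector, so it is convex. It equals $G_{k+1}$ at $F_k=0$ and has derivative $r_k^{q-1}$. Its chord slope $\beta_k$ is therefore at most $r_k^{q-1}$. Finally, $\|\Phi_q\|_1=G_0-1$ and $G_0^q\le\sum_k(1+F_k)^q$.

(b) Summation by parts gives

$$\sum_k2^k(G_k-G_{k+1})\ge\sum_k2^{k-1}(G_k-1)\ge\sum_k2^{k-1}F_k.$$

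(c) The map $\Phi_q$ is continuous. Discard the levels that vanish at both ends of the segment. The remaining $F_k$ are positive in its interior. Write dots for derivatives in $\tau$. Since $|\dot F_l|\le\|\dot u^l\|_1$,

$$\|\dot\Phi_q\|_1\le\sum_l\|\dot u^l\|_1\Big(\beta_l+\sum_{k\le l}F_k\Big|\frac{\partial\beta_k}{\partial F_l}\Big|\Big).$$

The term $k=l$ equals $r_l^{q-1}-\beta_l$. For $k\le l$, let $g_k=\partial G_k/\partial F_l=((1+F_l)/G_k)^{q-1}$, which is nondecreasing in $k$. A term with $k<l$ equals $g_{k+1}-g_k$, so these terms sum to at most $g_l=r_l^{q-1}$. The expression in parentheses is thus at most $2r_l^{q-1}$. Integrate over $\tau$.

(d) By concavity and monotonicity, $1-(1+F)^{-3}\ge\frac78\min\{1,F\}$. Also $r_k\le\min\{1,(1+c)/G_k\}$. Hence

$$r_k^4\min\{1,F_k\}\le\tfrac87\,(G_k^3-G_{k+1}^3)\,\psi(G_k^3),\qquad\psi(s)=s^{-1}\min\{1,(1+c)s^{-1/3}\}.$$

As $\psi$ is decreasing, the sum over $k$ is at most $\frac87\int_1^\infty\psi=\frac87(3\ln(1+c)+3)$. □

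By (a), $x_j\in[0,1]^m$. A narrow query has $\|x_j\|_1\le\gamma K^{1/3}(1+c_j)$. A wide query has $\|x_j\|_1\le2\gamma(1+8\sqrt Kc_j)$, because $K^{1/K}\le2$. In both cases $\|x_j\|_1\le c_j/2$, so Lemma 2(a) applies.

**Theorem 2.** *Under Assumptions 1 and 2, Alg. 3 is $(B,\omega)$-tCDP.*

*Proof.* Let $D'$ be $D$ with block $i^\ast$ emptied. Fix $\lambda\in(1,\omega)$ and condition on the analyst's randomness. Enlarge the transcript to include all coins tossed by Alg. 2, which can only increase the divergence. Let $P,Q$ be its laws on the two streams, in either order.

A transcript prefix determines the next query. On each stream it also determines all ledger states, and hence the vectors $x_j$ (on $D$) and $x_j'$ (on $D'$). Put $\Delta_j=\|x_j-x_j'\|_1$. Since $x'_{i^\ast j}=0$, sampling with $x'_j$ gives the same answer law on both streams. By Lemma 2(b), the likelihood ratio of the answer has $\lambda$-th moment at most

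$$\exp\big(4\lambda(\lambda-1)\rho_j\Delta_j^2\big)\tag{8}$$

under $Q$. We now define the charges for Lemma 1.

*Narrow queries.* Take $e_j=4\lambda(\lambda-1)\rho_j\Delta_j^2$, so that (2) holds. Along any fixed transcript, the two copies of each proportional ledger are related as in Theorem 1. Let $\alpha_{jk},W_{jk},d_{jk}$ be the quantities for level $k$. Lemma 4(c), (6) and the Cauchy–Schwarz inequality give

$$\Delta_j\le4\gamma\int_0^1\sum_kr_k(\tau)^2\alpha_{jk}d_{jk}\,d\tau\le4\gamma\Big(\sum_k\alpha_{jk}^2d_{jk}\Big)^{1/2}\int_0^1\Big(\sum_kr_k(\tau)^4d_{jk}\Big)^{1/2}d\tau.$$

The last integral is at most $\sqrt K$. For a second bound, let $F_k(\tau)$ be the total offer of level $k$ along the segment. Since $c_j\ge1$,

$$F_k(\tau)\ge\tau\,\frac{W_{jk}}{1+W_{jk}}\ge\frac\tau2\min\{1,W_{jk}\}\ge\frac\tau2\,d_{jk}.$$

Together with $d_{jk}\le1$, this gives $d_{jk}\le\frac2\tau\min\{1,F_k(\tau)\}$. By Lemma 4(d), the integral is at most

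$$\int_0^1\sqrt{7(1+\ln(1+c_j))/\tau}\;d\tau=\sqrt{28(1+\ln(1+c_j))}.$$

As $c_j\le\min\{\bar c,c_0\}$, the smaller of the two bounds is at most $\sqrt{28\kappa}$. Applying (6) to each of the $K$ ledgers, we obtain

$$\sum_{j\text{ narrow}}\rho_j\Delta_j^2\le448\,\gamma^2\kappa B\sum_k\sum_{j\text{ narrow}}h_j\alpha_{jk}^2d_{jk}\le448\,\gamma^2\kappa KB\le B/8.$$

The narrow charges therefore total at most $\lambda(\lambda-1)B/2$.

*Wide queries.* Given the transcript, the counters of a block depend only on that block. So the two runs have the same sets $A$, apart from $i^\ast$. If $i^\ast$ lies in none of the sets $A$ for query $j$ in the run on $D$, the conditional laws coincide and we take $e_j=0$.

Otherwise $i^\ast$ lies in exactly one of them. Let $Z_j$ be the number of heads at that level, and set

$$e_j=aZ_j,\qquad a=\frac{\lambda(\lambda-1)B}{4RK}\le\frac14.$$

A counter never reaches $2R$. Hence the wide charges total at most $2RKa=\lambda(\lambda-1)B/2$ on every transcript.

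It remains to verify (2). Write $b=8\sqrt Kc_j$. Since $c_j^2>c_0^2\ge R/B$ and $c_0\ge\omega$, we have $b^2\ge64KR/B$ and $b\ge2\lambda$. At the level of $i^\ast$, let the heads probability be $\pi\le1/2$ under $Q$ and $\pi(1+\xi)$ under $P$. The sizes of $A$ differ by one, so $|\xi|\le1/b$.

For $|s|\le1/(2\lambda)$ we have $(1+s)^{\lambda-2}\le2$. Taylor's theorem then gives $(1+s)^\lambda\le1+\lambda s+\lambda(\lambda-1)s^2$. We also have $(1+\xi)^\lambda\ge1/2$ and $1-e^{-a}\ge a/2$. One coin therefore contributes the factor

$$\pi(1+\xi)^\lambda e^{-a}+(1-\pi)\Big(1-\frac{\pi\xi}{1-\pi}\Big)^\lambda\le1+\frac{2\lambda(\lambda-1)\pi}{b^2}-\frac{\pi a}4\le1-\frac{\pi a}8.$$

The $R$ coins together contribute at most $e^{-R\pi a/8}$. The coins of the other levels have identical laws in the two runs.

Let $\alpha\le\alpha'$ be the values at this level on $D$ and $D'$, and let $A$ be the set on $D$. The offers differ in $\ell_1$ norm by $\alpha+(\alpha'-\alpha)(|A|-1)\le2\alpha$. By Lemma 4(c), $\Delta_j\le4\gamma\alpha$. Since $h_j\alpha^2\le2\pi$ and $\gamma^2\le1/(4096K)$, the factor (8) is at most

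$$\exp\big(128\lambda(\lambda-1)\gamma^2B\pi\big)\le e^{R\pi a/8}.$$

Given the prefix, the coins and the answer are independent. The factors multiply to at most 1, which proves (2). Lemma 1 completes the proof. □

**Theorem 3.** *Under Assumptions 1 and 2, Alg. 3 has competitive ratio at most $1536\sqrt{K\kappa}$ against (3).*

*Proof.* We first show that Lemma 3 holds in expectation for the coin ledger, even when $z$ depends on the entire run. Inequality (5) still holds, because $\|u_t\|_1=b_t(1-\alpha_t)$.

Let $H_i=\sum_th_tu_{it}$, and let $E_i$ be the event that block $i$ becomes inactive. The sum $\sum_th_t\alpha_tz_{it}$ is always at most 1, and outside $E_i$ it is at most $H_i$. The final counter of $i$ has expectation $\frac R2\mathbb E[H_i]$, so $\Pr[E_i]\le\frac12\mathbb E[H_i]$. The right side of (5) thus has expectation at most $\frac52\mathbb E\sum_th_t\|u_t\|_1$.

Now define

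$$V=LB\sum_jh_j\sum_k2^k\|u_j^k\|_1.$$

Split an optimal solution of (3) by level, and by whether the query is narrow or wide. Each part is feasible for the corresponding ledger. At level $k$ we have $p_{ij}\le2^{k+1}LBh_j$, so $\mathbb E[OPT]\le6\,\mathbb E[V]$. On the other hand, Lemmas 2(a) and 4(b) give

$$\mathbb E[ALG]\ge\tfrac12\,\mathbb E\sum_{i,j}p_{ij}x_{ij}\ge\tfrac\gamma4\,\mathbb E[V].\tag{9}$$

The ratio is at most $24/\gamma$. □

**Gaussian Queries:** Suppose a query asks for a sum of vectors $g_j(D_i)$ of Euclidean norm at most 1, with noise $\mathcal N(0,I/(2\rho_j))$. The platform can use the $x_{ij}$ as weights instead of sampling. The divergence is then at most $\lambda\rho_j\Delta_j^2$, so (8) holds. Theorems 2 and 3 extend to such queries, with utility $\sum_ip_{ij}x_{ij}$ and with $c_j$ limiting the total weight.

### C. Pure Privacy and a Stronger Benchmark

The main formulation in [3] uses basic composition with a budget $\epsilon_g$. To recover it, replace $\rho_j$ by $\epsilon_j$ and $B$ by $\epsilon_g$ in the two assumptions, in (3), and in the definition of levels.

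**Theorem 4.** *In this setting, given an upper bound $m$ on the number of blocks, there is an $\epsilon_g$-differentially private scheduler with competitive ratio at most $192K\log_2(1+m)$.*

*Proof.* Let $\eta=1/\log_2(1+m)$. Run Alg. 3 with every query treated as narrow, with $\gamma=\eta/(8K)$, and with $\alpha=(1+W/b)^{\eta-1}$ in Alg. 1. Writing $v=W/b$, we have

$$f'(W)=(1+v)^{\eta-2}(1+\eta v)\ge\eta\alpha,\qquad bf''(W)=(\eta-1)(1+v)^{\eta-3}(2+\eta v)\le0.$$

Also $\alpha\ge b/(b+W)$, which implies $f\ge b(1-\alpha)$. So (4) holds, and with it Lemma 3, the first two claims of (6), and (7).

Since $f\le b(1+m)^\eta=2b$, we have $\|x_j\|_1\le c_j/2$. The proof of Theorem 3 gives the ratio $24/\gamma$.

By (7), each level satisfies $\sum_jh_j\|u_j^k-u_j'^k\|_1\le2/\eta$. By Lemmas 2(b) and 4(c), the privacy loss of every transcript is at most $\sum_j2\epsilon_j\Delta_j\le8\gamma K\epsilon_g/\eta=\epsilon_g$. □

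We return to concentrated privacy. Our scheduler benefits from sampling, while (3) does not. Let $OPT_2\ge OPT$ be the value of (3) with its first constraint weakened to $\sum_jh_jz_{ij}^2\le1$. This gives the offline solver the quadratic discount too.

**Theorem 5.** *Under Assumptions 1 and 2, given an upper bound $n$ on the number of queries, there is a $B$-zCDP scheduler with competitive ratio at most $576(K+\lceil\log_4n\rceil)$ against $OPT_2$.*

*Proof.* Let $\sigma=\lceil\log_4n\rceil$, $\Lambda=K+\sigma$ and $\gamma=1/(8\Lambda)$. Keep $\Lambda$ proportional ledgers. For each level $k$ and each $s\in\{0,\dots,\sigma\}$, query $j$ sends $(N_{jk},4^{-s}h_j,2^sc_j)$ to ledger $k+s$ and receives an offer $u_j^{ks}$. Set $u_j^k=\sum_s2^{-s}u_j^{ks}$, and sample from $x_j=\gamma\Phi_K(\mathbf u_j)$. The entries of $x_j$ are at most $2\gamma$, and $\|x_j\|_1\le2\gamma(1+(\sigma+1)c_j)\le c_j/2$.

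*Privacy.* The requests that one query sends to one ledger have disjoint sets. Their values $d$ therefore sum to at most the gap of that ledger, which is at most 1. So $\sum_{k,s}d_{jks}\le\Lambda$, and

$$\Delta_j^2\le\Big(4\gamma\sum_{k,s}2^{-s}\alpha_{jks}d_{jks}\Big)^2\le16\gamma^2\Lambda\sum_{k,s}4^{-s}\alpha_{jks}^2d_{jks}.$$

By (6), $\sum_j4\rho_j\Delta_j^2\le64\gamma^2\Lambda^2B=B$. Apply (8) and Lemma 1.

*Utility.* Let $z$ attain $OPT_2$. Give each pair $(i,j)$ the largest $s\le\sigma$ with $z_{ij}\le2^{-s}$. If $s<\sigma$, then $2^{-s}<2z_{ij}$. Hence, for every block $i$,

$$\sum_j(4^{-s}h_j)(2^sz_{ij})\le2\sum_jh_jz_{ij}^2+4^{-\sigma}n\le3.$$

The values $2^sz_{ij}/3$ are thus feasible for their ledgers. Apply Lemma 3 to ledger $\ell$, multiply by $2^{\ell+1}LB$, and sum over $\ell$. This gives $OPT_2\le18V$, with $V$ as in Theorem 3. By (9), the ratio is at most $72/\gamma$. □

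## VII. Lower Bounds

### A. The Square Root Is Necessary

**Theorem 6.** *For every $B>0$ and $\omega\in(1,\infty]$, every online $(B,\omega)$-tCDP scheduler in the pipeline of Section IV has competitive ratio at least $\sqrt K/4$. This holds even with one block and all $c_j=1$.*

*Proof.* Choose an integer $n\ge2B$, and put $\rho=B/n$ and $\epsilon=\sqrt{2\rho}\le1$. Every query returns a random sign. Its mean is $\epsilon/2$ if the query receives a nonempty block, and 0 otherwise. Such a query is $\epsilon$-differentially private.

The queries arrive in phases $k=0,\dots,K-1$, with $n$ queries in each. In phase $k$, a nonempty block has significance $2^kL\rho$. Let $\phi_k$ be the expected fraction of the queries of phase $k$ that receive the block when it is nonempty.

Let $P$ and $Q$ be the laws of the answers for the nonempty and the empty block. Under $Q$ the answers are independent uniform signs, whatever the scheduler does. Under $P$, let $y_j$ be the probability that query $j$ receives the block, given the earlier answers. Then answer $j$ has conditional mean $\epsilon y_j/2$.

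Letting $\lambda\downarrow1$ in Definition 1 gives $\mathrm{KL}(P\|Q)\le B$. The chain rule, Pinsker's inequality and convexity give

$$B\ge\sum_j\mathbb E_P\frac{(\epsilon y_j/2)^2}2\ge\frac{\rho n}4\sum_k\phi_k^2=\frac B4\sum_k\phi_k^2.$$

Hence $\sum_k\phi_k\le2\sqrt K$.

The sequence could have ended after any phase $k$, with an offline optimum of $2^kLB$. A ratio of $CR$ therefore requires $\sum_{l\le k}2^{l-k}\phi_l\ge1/CR$ for every $k$. Summing over $k$ yields $K/CR\le2\sum_l\phi_l\le4\sqrt K$. □

### B. Secrecy Is Necessary

**Theorem 7.** *If the sets $S_j$ are published, every $(B,\omega)$-tCDP scheduler on $m$ blocks has competitive ratio at least $(me^{-\lambda B})^{1-1/\lambda}$ for every $\lambda\in(1,\omega)$. This holds even with one query and $U=L$.*

*Proof.* Take one query with $c_1=1$ that values all nonempty blocks equally. When all blocks are empty, some index $i$ is selected with probability $\pi_0\le1/m$. Make only that block nonempty, and let $\pi_1$ be the probability that it is now selected. Privacy and data processing give $\pi_1^\lambda\le e^{\lambda(\lambda-1)B}\pi_0^{\lambda-1}$. The ratio on this stream is $1/\pi_1$. □

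## VIII. Conclusion

For block-level private queries with secret assignment, a scheduler can act on per-block significance values of unrestricted sensitivity and remain competitive as the dataset grows. Under any fixed truncated concentrated privacy guarantee, the best ratio against the budget-constrained optimum is $\Theta(\sqrt{1+\log(U/L)})$. Two questions remain open. Under zCDP with unbounded access limits, our bounds place the ratio between orders $\sqrt K$ and $K$. Under pure privacy, we do not know whether the dependence on the number of blocks in Theorem 4 is needed.

## References

[1] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *TCC*, 2006.

[2] M. Lécuyer, R. Spahn, K. Vodrahalli, R. Geambasu, and D. Hsu, "Privacy accounting and quality control in the Sage differentially private ML platform," in *SOSP*, 2019.

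[3] W. Li, L. Xiang, Z. Zhou, and F. Peng, "Privacy budgeting for growing machine learning datasets," in *IEEE INFOCOM*, 2021.

[4] Y. Zhou, D. Chakrabarty, and R. Lukose, "Budget constrained bidding in keyword auctions and online knapsack problems," in *WINE*, 2008.

[5] T. Luo, M. Pan, P. Tholoniat, A. Cidon, R. Geambasu, and M. Lécuyer, "Privacy budget scheduling," in *OSDI*, 2021.

[6] P. Tholoniat *et al.*, "DPack: Efficiency-oriented privacy budget scheduling," in *EuroSys*, 2025.

[7] J. Hsu, Z. Huang, A. Roth, T. Roughgarden, and Z. S. Wu, "Private matchings and allocations," in *STOC*, 2014.

[8] Z. Huang and X. Zhu, "Near optimal jointly private packing algorithms via dual multiplicative weight update," in *SODA*, 2018.

[9] J. Yang, X. Zhou, M. Mushsharat, and S. Ren, "Online allocation with differential privacy," arXiv:2611.17554, 2026.

[10] M. Dinitz, G. Z. Li, Q. C. Liu, and F. Zhou, "Edge-private matching kernels through local decoding," arXiv:2501.00926.

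[11] V. Feldman and T. Zrnic, "Individual privacy accounting via a Rényi filter," in *NeurIPS*, 2021.

[12] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, and U. Stemmer, "Õptimal differentially private learning of thresholds and quasi-concave optimization," in *STOC*, 2023.

[13] I. Aden-Ali, A. Sealfon, A. Smith, T. Steinke, and J. Ullman, "Node differential privacy via node-stable graph projections," arXiv:2611.33672, 2026.

[14] W.-Y. Day, N. Li, and M. Lyu, "Publishing graph degree distribution with node differential privacy," in *SIGMOD*, 2016.

[15] Y. Yoshida and S. Zhou, "Sensitivity analysis of the maximum matching problem," in *ITCS*, 2021.

[16] H. Kaplan, Y. Mansour, and U. Stemmer, "The sparse vector technique, revisited," in *COLT*, 2021.

[17] E. Cohen and X. Lyu, "The target-charging technique for privacy analysis across interactive computations," in *NeurIPS*, 2023.

[18] P. Liu *et al.*, "Adaptive target-charging with privacy filters and individual accounting," arXiv:2612.17559, 2026.

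[19] S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith, "What can we learn privately?" *SIAM Journal on Computing*, vol. 40, no. 3, 2011.

[20] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," in *TCC*, 2016.

[21] M. Bun, C. Dwork, G. N. Rothblum, and T. Steinke, "Composable and versatile privacy via truncated CDP," in *STOC*, 2018.
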